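# Nonlinear Gradient Descent on Arbitrary Comparison Classes: Link Functions with Nearly Optimal Relative Loss Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Warmuth and Jagota bounded the relative loss of gradient descent with a componentwise link function. We determine how strong their bound can be made by the choice of link. Suppose the gradients are bounded in the $q$-norm, $q\ge2$. For every compact convex comparison class in $\mathbf R^n$ we construct a link whose bound is within a factor $O(\sqrt{\log\min\{q,\log n\}})$ of the best that any algorithm can guarantee on that class. The corresponding factor for the $p$-norm and exponentiated gradient bounds is $\sqrt{\min\{q,\log n\}}$. We prove that the new factor is optimal for componentwise links, and that the optimal factor for $q\le2$ is $\Theta(n^{1/q-1/2})$. For classes of binary vectors with bounded loss components, the probit link is within $O(\sqrt{\log\log n})$ of optimal on every class, without tuning to the class. With a time-varying learning rate it also attains the optimal leading constant for $m$-element subsets as $n\to\infty$.

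## 1 Introduction

This paper studies which link function should be used in nonlinear gradient descent, and how close the resulting relative loss bound comes to the best possible one.

We work in the following model. A compact convex *comparison class* $K\subset\mathbf R^n$ of dimension $d\ge1$ is given. In trial $t=1,\dots,T$ the algorithm chooses $\omega_t\in K$, incurs a convex loss $L_t(\omega_t)$, and sees the gradient $g_t=\nabla L_t(\omega_t)$. Its *relative loss*, or regret, is

$$\max_{\omega^*\in K}\sum_{t=1}^T\bigl(L_t(\omega_t)-L_t(\omega^*)\bigr).$$

Fix exponents with $1/p+1/q=1$. Let $V_T(K)$ be the least relative loss that any algorithm can guarantee against linear losses with $\|g_t\|_q\le1$. Let $D$ be the diameter of $K$ in the $p$-norm. Components are written $v_i$, or $\omega_t[i]$ when there is another index. Implied constants are absolute.

A *componentwise link* $f=(f_i)$ consists of continuous increasing bijections $f_i:\mathcal I_i\to\mathbf R$ on open intervals. The product of these intervals must contain the start vector $\omega_1\in K$, and its closure must contain $K$. The distance function and the *main update* are

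$$\Delta_f(u,w)=\sum_i\int_{w_i}^{u_i}\bigl(f_i(r)-f_i(w_i)\bigr)\,dr,\qquad
\omega_{t+1}=\arg\min_{w\in K}\bigl\{\eta\,g_t\cdot w+\Delta_f(w,\omega_t)\bigr\}.\tag{1}$$

This is mirror descent [NY83] with a separable potential. When the constraint is inactive, it reads $f(\omega_{t+1})=f(\omega_t)-\eta g_t$. For this update, Theorem 1 of Warmuth and Jagota [WJ97] gives

$$\sum_t\bigl(L_t(\omega_t)-L_t(\omega^*)\bigr)\le\frac1\eta\Delta_f(\omega^*,\omega_1)+\frac1\eta\sum_t\Delta_f(\omega_t,\omega_{t+1}).\tag{2}$$

We take their time step to be $h=1$. Other time steps are obtained by replacing $L_t$ with $hL_t$.

The bound (2) leaves the link to be chosen and the last sum to be evaluated. For $q\ge2$, the exponentiated gradient and $p$-norm algorithms give $O(D\sqrt{T\min\{q,\log n\}})$ [KW97, GLS01, Gen03]. This is optimal for the $p$-norm ball. For a general class, however, the diameter only gives the lower bound $\Omega(D\sqrt T)$, and both extremes occur.

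We reduce this gap exponentially. Put

$$\Lambda=\min\{\lfloor q\rfloor,\lceil\log_2(2d)\rceil\}.$$

For $q\ge2$ we define a number $M=M(K)$ by an explicit formula, together with a link whose relative loss is at most $2\sqrt3\,M\sqrt T$. Theorem 4 shows that, for every $K$ and every $T\ge4\Lambda$,

$$\Omega\!\left(\frac{M\sqrt T}{\sqrt{\ln(1+\Lambda)}}\right)\le V_T(K)\le2\sqrt3\,M\sqrt T.$$

Theorem 5 shows that no choice of componentwise link removes the remaining factor.

**Table 1.** The factor by which the guaranteed relative loss exceeds $V_T(K)$, in the worst case over $K$.

| Gradient norm | Classical bounds | Best componentwise link |
|---|---|---|
| $1\le q\le2$ | $n^{1/q-1/2}$ | $\Theta(n^{1/q-1/2})$ |
| $2\le q\le\log n$ | $\sqrt q$ | $\Theta(\sqrt{\log q})$ |
| $\log n\le q\le\infty$ | $\sqrt{\log n}$ | $\Theta(\sqrt{\log\log n})$ |

The closest earlier results allow arbitrary potentials or restrict the class. For centrally symmetric problems, Srebro, Sridharan and Tewari [SST11] show that some potential is nearly optimal. Gatmiry, Schneider and Jegelka [GSJ25] compute one that is optimal up to a constant, in time exponential in the dimension. These potentials have no closed form, and by Theorem 5 they cannot in general be made componentwise. Levy and Duchi [LD19] prove that diagonal linear links are optimal on sign-symmetric, quadratically convex classes. Gupta, Moondra and Singh [GMS26] study block-norm potentials for sparse losses. Our comparison with $V_T(K)$ needs no symmetry or other structure of $K$.

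For classes of binary vectors with $m\le n/2$ ones, Component Hedge [KWK10] has relative loss $O(m\sqrt{T\log(n/m)})$, which is optimal for the hardest such classes [ABL14]. Under a different normalization, which bounds the loss of each concept, Hedge is within $O(\sqrt{\log n})$ of optimal on every class [FMJ+25]. Section 5 gives a factor $O(\sqrt{\log\log n})$ on every class when the loss components are bounded.

Several ingredients have precedents. For $q=\infty$, an upper bound of our shape can be obtained by running a comparator-adaptive algorithm in each coordinate [MO14] and then enforcing the constraint [CO18]. Potentials of the same root-logarithmic growth were used for experts in [NBC+21]. The Gaussian function of Section 5 governs the maximal variation of a bounded martingale [MZ77], and potentials built from quantile functions appear in [NST09]. Lower bounds from martingales are standard [SST11], and our use of the large coordinates of independent samples is in the spirit of Kadec and Pełczyński [KP62]. The contribution here is a choice of link that is nearly optimal on every class and for all $q\ge2$, together with the exact order of the gap.

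## 2 A family of link functions and its properties

We first record the one-trial form of (2). The optimality condition in (1) and the three-point identity for $\Delta_f$ give, for $u\in K$,

$$\eta g_t\cdot(\omega_t-u)\le\Delta_f(u,\omega_t)-\Delta_f(u,\omega_{t+1})+\Bigl[\eta g_t\cdot(\omega_t-\omega_{t+1})-\Delta_f(\omega_{t+1},\omega_t)\Bigr].\tag{3}$$

If the constraint is inactive, equality holds and the bracket is $\Delta_f(\omega_t,\omega_{t+1})\ge0$.

Let $2\le q\le\infty$, so that $1\le p\le2$, and put

$$\ell(x)=\min\{q,\,1+\ln(1+|x|)\}.$$

Given a start vector $\omega_1\in K$ and a vector $a$ of positive *scales*, define

$$f_i(\omega_1[i]+v)=\int_0^v\frac{(a_i+|r|)^{p-2}}{\sqrt{\ell(r/a_i)}}\,dr.\tag{4}$$

Both terms of (2) will be controlled by

$$H_a(v)=\sum_i(a_i+|v_i|)^p\sqrt{\ell(v_i/a_i)},\qquad M_a=\max_{v\in K-K}H_a(v)^{1/p}.\tag{5}$$

Note that $M_a\ge D$.

**Lemma 1** *For the link (4) and all $u,w\in K$,*

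$$\Delta_f(u,\omega_1)\le3H_a(u-\omega_1),\qquad \Delta_f(u,w)\ge\frac{\|u-w\|_p^2}{4M_a^{2-p}}.$$

**Proof** Write $v=u-\omega_1$, $b_i=a_i+|v_i|$ and $\ell_i=\ell(v_i/a_i)$. The part of the integral (4) on which $\ell<q$ has absolute value at most $b_i^{p-1}\int_1^{\ell_i}s^{-1/2}ds\le2b_i^{p-1}\sqrt{\ell_i}$. If a part with $\ell=q$ is present, it contributes at most $q^{-1/2}b_i^{p-1}/(p-1)\le b_i^{p-1}\sqrt q$. Hence $|f_i(u_i)|\le3b_i^{p-1}\sqrt{\ell_i}$. The first inequality follows from $\Delta_f(u,\omega_1)\le\sum_i|v_i|\,|f_i(u_i)|$.

Since $q\le2^{q-1}$, we have $\ell_i^{(p-1)/2}\le\sqrt2$. Therefore

$$f_i'(u_i)^{-p/2}=\bigl(b_i^p\sqrt{\ell_i}\bigr)^{1-p/2}\ell_i^{(p-1)/2}\le\sqrt2\,\bigl(b_i^p\sqrt{\ell_i}\bigr)^{1-p/2}.$$

For every $y\in\mathbf R^n$, Hölder's inequality now gives

$$\|y\|_p^p\le\sqrt2\,\Bigl(\sum_if_i'(u_i)y_i^2\Bigr)^{p/2}H_a(v)^{1-p/2}.$$

Thus $\sum_if_i'(u_i)y_i^2\ge\|y\|_p^2/(2M_a^{2-p})$ at every $u\in K$. Integrating twice along a segment in $K$ proves the second inequality. ■

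## 3 Derivation of the scales from the comparison class

We choose the scales by minimizing a convex substitute for $H_a$:

$$G_a(v)=\sum_i\Bigl(a_i^p+|v_i|^p+\sum_{1\le j\le q}j^{-1/2}\bigl(|v_i|-2^ja_i\bigr)_+^p\Bigr).$$

Here $j$ runs over integers. The *scale vector of $K$* is any $a\in[D/n,2D]^n$ that minimizes $\max_{v\in K-K}G_a(v)$. We write $M=M_a$ for this choice. The function $G$ is jointly convex in $(a,v)$, and only finitely many of its terms are nonzero on this domain. If $K$ is given by a list of vertices, the scale vector therefore solves a convex program with one constraint for each pair of vertices.

We compare $M$ with $V_T(K)$ through the speed of the law of large numbers in $K-K$. Let $\mu$ be a distribution on $K-K$ that is symmetric under $v\mapsto-v$, and let $v^1,v^2,\dots$ be independent samples from it. Define

$$\delta_j(\mu)=\mathbf E\Bigl\|2^{-j}\sum_{s=1}^{2^j}v^s\Bigr\|_p,\qquad
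A=\sup_\mu\sum_{0\le j\le q}\frac{\delta_j(\mu)}{\sqrt{j+1}}.$$

Taking $\mu$ uniform on $\pm v$ with $\|v\|_p=D$ shows that $A\ge D$.

**Lemma 2** *For $q\ge2$ we have $M\le234A$.*

**Proof** We first check, one coordinate at a time, that

$$H_a(v)\le13\,G_a(v).\tag{6}$$

Let $x=|v_i|/a_i$. If $x\le4$, then $\ell(x)\le4$, and the term of $H_a$ is at most $4(a_i^p+|v_i|^p)$. If $x>4$, put $k=\min\{\lfloor q\rfloor,\lfloor\log_2x\rfloor-1\}\ge1$. Then $\ell(x)\le4k$, so the term of $H_a$ is at most $\frac{25}8|v_i|^p\sqrt k$. For $j\le k$ we have $|v_i|-2^ja_i\ge|v_i|/2$, so the term of $G_a$ is at least $\frac14|v_i|^p\sqrt k$. This proves (6).

Now fix a symmetric $\mu$ and $\epsilon\ge0$, and set $a_i=\epsilon+(\mathbf E|v_i|^p)^{1/p}$. Let $k=2^j$ with $1\le j\le q$. By Markov's inequality, $|v_i|>ka_i$ has probability at most $1/k$. Given their absolute values, the numbers $v_i^1,\dots,v_i^k$ have independent uniform signs. Jensen's inequality therefore gives the first step in

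$$\mathbf E\Bigl|\sum_{s\le k}v_i^s\Bigr|^p\ge\mathbf E\max_{s\le k}|v_i^s|^p\ge k(1-1/k)^{k-1}\,\mathbf E(|v_i|-ka_i)_+^p.$$

The second step keeps only the event that exactly one sample exceeds $ka_i$ in absolute value. We sum over $i$, and use $k^{p-1}\le4$ and the fact that every sample mean has norm at most $D$:

$$\sum_i\mathbf E(|v_i|-2^ja_i)_+^p\le4e\,D^{p-1}\delta_j(\mu).$$

Also $\sum_i(a_i^p+\mathbf E|v_i|^p)\le2n\epsilon^p+3D^{p-1}\delta_0(\mu)$. Since $4\sqrt2\,e<16$, we obtain

$$\mathbf E\,G_a(v)\le16D^{p-1}A+2n\epsilon^p.\tag{7}$$

Take $\epsilon=D/n$. Then $a\in[D/n,2D]^n$, and the right side of (7) is at most $18D^{p-1}A$. The function $G$ is continuous and convex in $a$, so the minimax theorem gives

$$\min_a\max_{v\in K-K}G_a(v)=\max_\mu\min_a\mathbf E\,G_a(v)\le18D^{p-1}A.$$

Symmetric $\mu$ suffice here because $G$ is even in $v$. By (6), $M^p\le234D^{p-1}A$. Finally divide by $M^{p-1}\ge D^{p-1}$. ■

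Slow convergence of sample means also makes learning hard. The adversary below repeatedly discards half of a sample.

**Lemma 3** *Let $1\le q\le\infty$, let $\mu$ be symmetric on $K-K$, and let $T\ge4k$. Then*

$$V_T(K)\ge\frac14\Bigl(T\sum_{j=1}^k\delta_j(\mu)^2\Bigr)^{1/2}.$$

*In particular, $V_T(K)\ge D\sqrt T/8$ for $T\ge4$.*

**Proof** We may assume that $S=\sum_{j=1}^k\delta_j^2$ is positive. Let $T_j$ be the least odd integer with $T_j\ge T\delta_j^2/(2S)$. Then $\sum_jT_j\le T/2+2k\le T$. Unused trials have loss zero.

Draw a list of $2^k$ samples from $\mu$, with mean $\bar v$, and play phases $j=k,\dots,1$. At the start of phase $j$ the list has $2^j$ entries. Write the means of its two halves as the current mean plus and minus $z_j$. Choose $x_j$ with $\|x_j\|_q\le1$ and $x_j\cdot z_j=\|z_j\|_p$. For $T_j$ trials use $g_t=\xi_tx_j$, with fresh uniform signs $\xi_t$. Let $s_j$ be the sum of these signs. Keep the half of the list that changes the mean by $-\operatorname{sign}(s_j)z_j$.

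The choices of halves are independent of the samples. By symmetry of $\mu$, it follows that $\mathbf E\|z_j\|_p=\delta_j$. The last surviving sample is

$$v=\bar v-\sum_j\operatorname{sign}(s_j)z_j\in K-K.$$

Put $g=\sum_tg_t=\sum_js_jx_j$. Both $s_j$ and its sign have mean zero given the samples and the earlier phases. All cross terms in $\mathbf E[g\cdot v]$ therefore vanish, and Khintchine's inequality gives

$$\mathbf E[-g\cdot v]=\sum_j\delta_j\,\mathbf E|s_j|\ge\sum_j\delta_j\sqrt{T_j/2}\ge\tfrac12\sqrt{TS}.$$

On the other hand, $-g\cdot v\le\max_{w\in K}(-g\cdot w)+\max_{w\in K}g\cdot w$. Every algorithm has expected loss zero against $(g_t)$, and also against $(-g_t)$. Each of the two maxima thus has expectation at most $V_T(K)$, which proves the bound.

For the last assertion take $k=1$ and $\mu$ uniform on $\pm v$, where $\|v\|_p=D$. Then $\delta_1=D/2$. ■

Only the first $\Lambda$ scales matter. By John's theorem, the $p$-norm on the $d$-dimensional span of $K-K$ is within a factor $\sqrt d$ of a Euclidean norm. Hence $\delta_j\le D\sqrt{d\,2^{-j}}$, and the $\delta_j$ with $j>\lceil\log_2(2d)\rceil$ sum to at most $2D$. Since $\delta_0\le D$,

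$$A\le3D+\sup_\mu\sum_{j=1}^\Lambda\frac{\delta_j(\mu)}{\sqrt{j+1}}.\tag{8}$$

The Cauchy–Schwarz inequality and Lemma 3 now give, for $T\ge4\Lambda$,

$$A\sqrt T\le\bigl(24+4\sqrt{\ln(1+\Lambda)}\bigr)V_T(K).\tag{9}$$

## 4 Relative Loss Bounds and Their Optimality

We can now evaluate (2) and compare the result with the best guarantee of any algorithm.

**Theorem 4** *Let $2\le q\le\infty$, let $K$ be any comparison class, and let $a$ be its scale vector. Run the main update with the link (4) from any $\omega_1\in K$.*

- *For all convex losses, all $\eta>0$ and all $\omega^*\in K$,*
$$\sum_{t=1}^TL_t(\omega_t)\le\sum_{t=1}^TL_t(\omega^*)+\frac{3H_a(\omega^*-\omega_1)}\eta+\eta M^{2-p}\sum_{t=1}^T\|g_t\|_q^2.$$
*If $\|g_t\|_q\le1$ and $\eta=M^{p-1}\sqrt{3/T}$, the relative loss is at most $2\sqrt3\,M\sqrt T$.*

- *For every $T\ge4\Lambda$,*
$$M\sqrt T=O\bigl(\sqrt{\ln(1+\Lambda)}\bigr)\,V_T(K).$$

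- *The classical rate is recovered on every class, since $M=O(D\sqrt\Lambda)$.*

**Proof** By Lemma 1, the bracket in (3) is at most

$$\sup_{x\ge0}\Bigl(\eta\|g_t\|_q\,x-\frac{x^2}{4M^{2-p}}\Bigr)=\eta^2M^{2-p}\|g_t\|_q^2.$$

Sum (3) over $t$, use convexity of $L_t$, and bound $\Delta_f(\omega^*,\omega_1)$ by Lemma 1. This proves the first part. The second follows from Lemma 2 and (9). The third follows from Lemma 2, (8) and $\delta_j\le D$. ■

For example, consider linear regression, with $L_t(\omega)=(y_t-\omega\cdot x_t)^2$ and $\|x_t\|_q\le X$. Then $\|g_t\|_q^2\le4X^2L_t(\omega_t)$. For $0<\gamma<1$, the choice $\eta=\gamma/(4M^{2-p}X^2)$ gives

$$\sum_tL_t(\omega_t)\le\frac1{1-\gamma}\Bigl(\sum_tL_t(\omega^*)+\frac{12M^2X^2}\gamma\Bigr).$$

Here $MX$ replaces the usual product of dual norms and its factor $\sqrt{\min\{q,\log n\}}$.

We next show that no other componentwise link gives a better factor. Let $R_T(K)$ be the infimum of the worst-case relative loss of (1) over all componentwise links, start vectors and fixed learning rates. All three may depend on $K$ and $T$. This quantity measures the actual relative loss, so a lower bound on it applies to every method of analysis.

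**Theorem 5** *Uniformly in $n\ge1$ and $1\le q\le\infty$,*

$$\sup_{K\subset\mathbf R^n}\ \limsup_{T\to\infty}\frac{R_T(K)}{V_T(K)}=
\begin{cases}\Theta\bigl(n^{1/q-1/2}\bigr),&q\le2,\\[3pt]
\Theta\Bigl(\sqrt{\ln\bigl(1+\min\{q,\log_2(2n)\}\bigr)}\Bigr),&q\ge2.\end{cases}$$

The proof uses two conditions that any successful link must satisfy. Absorb $\eta$ into $f$, and define

$$\operatorname{drop}_i(s)=s-\max\{0,f_i^{-1}(f_i(s)-1)\}.$$

For every interval $[x,y]\subset\mathcal I_i\cap(0,\infty)$ there is an $s\in[x,y]$ with

$$\operatorname{drop}_i(s)\ge\frac{y-x}{1+f_i(y)-f_i(x)}.\tag{10}$$

To see this, cut the interval into $\lceil f_i(y)-f_i(x)\rceil$ pieces on which $f_i$ increases by at most one, and take the right endpoint of the longest piece.

Call $u$ *$\epsilon$-interior* if $u+[-\epsilon,\epsilon]^n\subset K$.

**Lemma 6** *Let $K\subset[0,\infty)^n$ and $T\ge16$. Suppose the main update has worst-case relative loss $\rho\le\epsilon T/4$, and let $u$ be $\epsilon$-interior.*

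- *We have $\Delta_f(u,\omega_1)\le\rho$.*
- *Let $S$ be a set of coordinates with $\|\mathbf 1_S\|_q\le1$. Suppose $u$ remains in $K$ when its coordinates in $S$ are lowered to arbitrary nonnegative values. Then $\sum_{i\in S}\operatorname{drop}_i(u_i)\le8\rho/T$.*

**Proof** We steer the algorithm to $u$ with linear losses. If $\|f(\omega_t)-f(u)\|_q\le1$, the gradient $f(\omega_t)-f(u)$ takes it there. Otherwise choose $w$ on the segment $[\omega_t,u]$ with $\|f(\omega_t)-f(w)\|_q=1$, and use $g_t=f(\omega_t)-f(w)$. Then $\omega_{t+1}=w$.

Each trial of the second kind has relative loss at least $\epsilon\|g_t\|_1\ge\epsilon$ against the vector $u+\epsilon\operatorname{sign}(u-\omega_1)\in K$. Any sequence can be padded with zero losses, so there are at most $\rho/\epsilon$ such trials. Thus $u$ is reached within $T/2$ trials.

The constraint has been inactive throughout. By (3), the relative loss so far against any $v\in K$ is at least $\Delta_f(v,\omega_1)-\Delta_f(v,u)$. Taking $v=u$ proves the first part.

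For the second part, obtain $v$ from $u$ by subtracting $\operatorname{drop}_i(u_i)$ in each coordinate $i\in S$. The gradient $\mathbf 1_S$ takes $u$ to $v$, because $v$ minimizes the objective in (1) over the nonnegative orthant and lies in $K$. The gradient $f(v)-f(u)$ has norm at most one and takes $v$ back to $u$. Each such pair of trials has relative loss $\|u-v\|_1$ against $v$. Since $\Delta_f(v,u)\le\|u-v\|_1$, we get

$$\rho\ge(\lfloor T/4\rfloor-1)\|u-v\|_1\ge\tfrac T8\|u-v\|_1.\qquad■$$

**Proof of Theorem 5**

*The case $q\le2$.* Gradient descent has relative loss at most $\sqrt T$ times the Euclidean diameter, which is at most $n^{1/q-1/2}D$. Lemma 3 gives the upper bound.

For the lower bound put $\beta=n^{-1/p}$, $\epsilon=n^{-1/2}$ and

$$K=\{w\ge0:\ w=\beta s\mathbf 1+y,\ 0\le s\le4,\ \|y\|_2\le4\}.$$

In the variables $(s,y)$, gradients have Euclidean norm at most $\sqrt2$ and the domain has radius at most $\sqrt{32}$. Projected gradient descent in these variables shows that $V_T(K)\le8\sqrt T$.

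Consider a main update with $\rho\le\epsilon T/4$. Lemma 6 applies at $\beta\mathbf 1$ and $4\beta\mathbf 1$. Since $\Delta_f(\cdot,\omega_1)$ is convex and nonnegative,

$$2\rho\ge\Delta_f(\beta\mathbf 1,\omega_1)+\Delta_f(4\beta\mathbf 1,\omega_1)\ge\beta\sum_i\bigl(f_i(3\beta)-f_i(2\beta)\bigr).$$

Some $i$ therefore has $f_i(3\beta)-f_i(2\beta)\le2\rho/(n\beta)$. Choose $u_i\in[2\beta,3\beta]$ by (10), and set the other coordinates of $u$ to $2\beta$. Lemma 6 with $S=\{i\}$ gives

$$\beta T\le8\rho+16\rho^2/(n\beta).$$

Thus every main update has $\rho\ge\min\{\epsilon T/4,\ \beta T/16,\ \beta\sqrt{nT/32}\}$. For large $T$ this equals $n^{1/q-1/2}\sqrt{T/32}$.

*The case $q\ge2$: construction.* The upper bound is Theorem 4. For the lower bound, first let $q=\infty$. We build a class with $J$ blocks of coordinates. A componentwise link must pay $\Omega(\sqrt T)$ for each block, while a general algorithm pays $O(\sqrt{JT})$ in total.

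Put $r_j=4^j$ for $1\le j\le J$, and $r=r_J$. Let $\mathbf F$ be the field with $2^r$ elements, written as bit strings. The coordinates are the pairs $i=(j,\zeta)$ with $\zeta\in\mathbf F^3$, so there are $n_J=J2^{3r}$ of them. Give coordinate $i$ the weight $\sigma_i=2^{-j}2^{-3r}$.

An *atom* is a pair $\alpha=(\tau,z)$ with $\tau\in\{1,\dots,r\}$ and $z\in\mathbf F$. We also regard the values of $\tau$ as distinct field elements. Let $e_j(\tau)\in\{1,\dots,r_j\}$ be congruent to the integer $\tau$ modulo $r_j$. With $e=e_j(\tau)$, set

$$X_\alpha[j,\zeta]=\begin{cases}2^e&\text{if the first $e$ bits of }\zeta_1z+\zeta_2\tau+\zeta_3\text{ are zero},\\0&\text{otherwise.}\end{cases}$$

We need two properties.

(a) For fixed $j$ and uniform $\zeta$, the variables $X_\alpha[j,\zeta]$ are pairwise independent, with mean one and variance at most $2^{r_j}$. Indeed, a random affine function has independent uniform values at two distinct points.

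(b) If $\zeta_1\ne0$, then for each $\tau$ the entry $X_{(\tau,z)}[j,\zeta]$ is nonzero for exactly a fraction $2^{-e_j(\tau)}$ of the values of $z$.

For a probability vector $\pi$ on the atoms, put $b_i(\pi)=\sigma_i(1+\sum_\alpha\pi_\alpha X_\alpha[i])$. By (a), $\|b(\pi)\|_1\le2$. The comparison class is

$$K=\{w:\ 0\le w\le b(\pi)\text{ for some }\pi\}.$$

*A general algorithm.* Let $\chi(s)=2+\log_2(1/s)$ and $\psi(s)=-\ln2\int_0^s\ln\chi(x)\,dx$. Then $\psi''(s)=1/(s\chi(s))$. On the convex set of pairs $(\pi,w)$ with $0\le w\le b(\pi)$, define

$$\Psi(\pi,w)=128\sum_\alpha\psi(\pi_\alpha)+2\sum_i\frac{w_i^2}{b_i(\pi)}.$$

There are $N=r2^r$ atoms. Convexity and Jensen's inequality give

$$0\ge\sum_\alpha\psi(\pi_\alpha)\ge N\psi(1/N)\ge-\ln(4+\log_2N).$$

The last term of $\Psi$ lies in $[0,4]$. Hence the range of $\Psi$ has length $O(J)$.

Take a point with all $\pi_\alpha>0$ and a direction $(\dot\pi,\dot w)$ with $\sum_\alpha\dot\pi_\alpha=0$. Let $\dot b$ be the induced change in $b$, and put $Q=\sum_\alpha\dot\pi_\alpha^2/(\pi_\alpha\chi(\pi_\alpha))$. Then

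$$\|\dot b\|_1=\sum_j2^{-j}\,\mathbf E_\zeta\Bigl|\sum_\alpha\dot\pi_\alpha\bigl(X_\alpha[j,\zeta]-1\bigr)\Bigr|.$$

Call $\alpha$ *light* for block $j$ if $\chi(\pi_\alpha)>3r_j$. Since $s\chi(s)$ increases on $(0,1]$, a light atom has $\pi_\alpha\chi(\pi_\alpha)\le3r_j2^{2-3r_j}\le2^{-r_j}$. By (a), the light atoms together contribute at most $(2^{r_j}\sum_{\text{light}}\dot\pi_\alpha^2)^{1/2}\le\sqrt Q$ to the expectation. Each other atom contributes at most $2|\dot\pi_\alpha|$. The sum of $2^{-j}$ over the blocks for which $\alpha$ is not light is at most $2\sqrt{3/\chi(\pi_\alpha)}$. By Cauchy–Schwarz,

$$\|\dot b\|_1\le\sqrt Q+4\sqrt3\sum_\alpha\frac{|\dot\pi_\alpha|}{\sqrt{\chi(\pi_\alpha)}}\le8\sqrt Q.$$

Write $y_i=\dot w_i-w_i\dot b_i/b_i$. The second derivative of $\Psi$ in the chosen direction is

$$128Q+4\sum_i y_i^2/b_i\ \ge\ 2\|\dot b\|_1^2+2\|y\|_1^2\ \ge\ \|\dot w\|_1^2.$$

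The resulting convexity inequality extends to all $(\pi,w)$ by continuity. Thus $F(w)=\min\{\Psi(\pi,w):b(\pi)\ge w\}$ is $1$-strongly convex on $K$ in the $1$-norm, with range of length $O(J)$. Follow-the-regularized-leader with a $1$-strongly convex potential of range $B$ has relative loss at most $\sqrt{2BT}$ when the gradients have dual norm at most one [KST12]. Hence

$$V_T(K)=O(\sqrt{JT}).\tag{11}$$

*Componentwise links.* Put $\epsilon=\min_i\sigma_i/2$ and take $T\ge\max\{16,r,(4J/\epsilon)^2\}$. We claim that every main update has

$$\rho\ge J\sqrt T/288.\tag{12}$$

We may assume $\rho\le\epsilon T/4$. For each atom $\alpha$, every $u$ with $\frac12\le u_i/\sigma_i\le\frac12+X_\alpha[i]$ for all $i$ is $\epsilon$-interior. Both parts of Lemma 6 apply to such a $u$, with $S$ the set of all coordinates.

Call $i=(j,\zeta)$ *good* if $\zeta_1\ne0$ and $\omega_1[i]\le4\sigma_i$. In each block the average of $\omega_1[i]/\sigma_i$ is at most two. At least a quarter of each block is therefore good. For good $i$ and $3\le e<r_j$, put

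$$\lambda_{i,e}=f_i(2^e\sigma_i)-f_i(2^{e-1}\sigma_i).$$

First take $\alpha=(r,z)$, so that $e_j(r)=r_j$ in every block. Set $u_i=\sigma_i\max\{\frac12,X_\alpha[i]\}$. A good coordinate with $X_\alpha[i]\ne0$ contributes at least $2^{r_j-1}\sigma_i\sum_e\lambda_{i,e}$ to $\Delta_f(u,\omega_1)$. Averaging over $z$ with (b) gives

$$\rho\ge\sum_{i\text{ good}}\frac{\sigma_i}2\sum_{e=3}^{r_j-1}\lambda_{i,e}.$$

Next take an arbitrary atom $\alpha=(\tau,z)$. If $i$ is good, $X_\alpha[i]\ne0$, and $e=e_j(\tau)$ satisfies $3\le e<r_j$, choose $u_i\in[2^{e-1}\sigma_i,2^e\sigma_i]$ by (10). Otherwise set $u_i=\sigma_i/2$. For uniform $\tau$, the number $e_j(\tau)$ is uniform on $\{1,\dots,r_j\}$. Averaging the second part of Lemma 6 over all atoms gives

$$\frac{8\rho}T\ge\sum_{i\text{ good}}\frac{\sigma_i}2\sum_{e=3}^{r_j-1}\frac1{r_j(1+\lambda_{i,e})}.$$

For $\lambda\ge0$ we have $\lambda+T/(r_j(1+\lambda))\ge2\sqrt{T/r_j}-1\ge\sqrt{T/r_j}$. Also $r_j-3\ge r_j/4$. Combining the last two displays yields

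$$9\rho\ge\sum_{i\text{ good}}\frac{\sigma_i}8\sqrt{Tr_j}\ge\sum_{j=1}^J\frac{2^{-j}}{32}\,2^j\sqrt T=\frac{J\sqrt T}{32}.$$

This proves (12). With (11), the ratio $R_T(K)/V_T(K)$ is $\Omega(\sqrt J)$ for all large $T$.

*General $n$ and $q\ge2$.* Choose the largest $J$ with $n_J\le\min\{n,2^q\}$, and pad $K$ with zero coordinates. In dimension $n_J$, the unit ball of the $q$-norm lies between the cubes of radii $1/2$ and $1$. Thus (11) remains valid and (12) loses at most a factor of two. Since $n_J\le2^{4^{J+1}}$, we have $J\ge\log_4\min\{q,\log_2n\}-2$, as required. If no $J\ge1$ qualifies, the asserted order is constant, and $R_T\ge V_T$ suffices. ■

## 5 Structured Concepts, the Probit Link, and Exact Constants

We now let $q=\infty$ and take $K$ to be the convex hull of a set of binary vectors, such as the indicator vectors of paths, matchings or spanning trees. Coordinates that are constant on $K$ are deleted. In this case no scales need to be computed.

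Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. We use the *probit link* $f_i=\Phi^{-1}$ in every coordinate. Put

$$U(s)=\varphi(\Phi^{-1}(s)),\qquad S(w)=\sum_iU(w_i),\qquad\Gamma=\max_{w\in K}S(w),$$

with $U(0)=U(1)=0$. Then $U'=-\Phi^{-1}$ and $U''=-1/U$, so the potential of this link is $-S$. Both the start vector and the updates below require only the minimization of a separable convex function over $K$.

The ratio $U(s)/s$ is the mean of a standard normal variable conditioned on its upper tail of probability $s$. Jensen's inequality, applied to its exponential moments, gives

$$U(s)=U(1-s)\le s\sqrt{2\ln(1/s)}.\tag{13}$$

**Theorem 7** *Let $K$ be the convex hull of at least two binary vectors, and let $\|g_t\|_\infty\le1$.*

- *The main update with the probit link, $\omega_1=\arg\max_KS$ and $\eta=\sqrt{2/T}$ has relative loss at most $\Gamma\sqrt{2T}$.*

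- *For $T\ge4\Lambda$, where now $\Lambda=\lceil\log_2(2d)\rceil$,*
$$\Gamma\sqrt T=O\bigl(\sqrt{\ln(1+\Lambda)}\bigr)V_T(K).$$

- *Put $\lambda_T=1$, $\lambda_{t-1}=\lambda_t+1/(2\lambda_t)$ and $\theta_t=-\sum_{s\le t}g_s$. The update $\omega_t=\arg\max_{w\in K}\{\theta_{t-1}\cdot w+\lambda_tS(w)\}$ has relative loss at most*
$$\Gamma(\sqrt T+1)+\frac n{24}(1+\ln T).$$

**Proof** The derivative of $U$ is infinite at both endpoints, so all iterates lie in $(0,1)^n$.

Optimality of $\omega_1$ gives $\Delta_f(\omega^*,\omega_1)\le\Gamma$. For $w\in K\cap(0,1)^n$, Cauchy–Schwarz gives $\|y\|_1^2\le\Gamma\sum_iy_i^2/U(w_i)$. The bracket in (3) is therefore at most $\eta^2\Gamma/2$. Summing proves the first part.

For the second part, let $w$ maximize $S$. Draw two independent vertices of $K$, each with mean $w$, and let $v$ be their difference. Then $a_i=\mathbf E|v_i|=2w_i(1-w_i)$ lies between $\min\{w_i,1-w_i\}$ and twice that number. By (13),

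$$U(w_i)\le a_i\sqrt{2\ln(2/a_i)}\le\sqrt2\,a_i\sqrt{\ell(1/a_i)}.$$

Hence $\Gamma\le\sqrt2\,\mathbf EH_a(v)$. Now apply (6), then (7) with $\epsilon=0$, and then (9).

For the third part put $P_t=\max_{w\in K}\{\theta_t\cdot w+\lambda_tS(w)\}$. The optimality condition for $\omega_t$ implies

$$P_t+g_t\cdot\omega_t\le\theta_{t-1}\cdot\omega_t+\lambda_tS(\omega_t)+\max_{w\in[0,1]^n}\bigl\{g_t\cdot(\omega_t-w)-\lambda_t\Delta_f(w,\omega_t)\bigr\}.$$

The last maximum splits over coordinates. With $z=\Phi^{-1}(\omega_t[i])$, its $i$-th term is

$$\lambda_t\int_0^{-g_t[i]/\lambda_t}\bigl(\Phi(z+x)-\Phi(z)\bigr)\,dx\le\frac{U(\omega_t[i])}{2\lambda_t}+\frac1{24\lambda_t^2},$$

by Taylor's theorem and $|\varphi'|\le1/4$. The recursion for $\lambda_t$ absorbs the first term on the right, so

$$P_t+g_t\cdot\omega_t\le P_{t-1}+\frac n{24\lambda_t^2}.$$

We have $P_0=\lambda_0\Gamma$ and $P_T\ge\theta_T\cdot\omega^*$. From $\lambda_{t-1}^2=\lambda_t^2+1+1/(4\lambda_t^2)$ we get $\lambda_t^2\ge T-t+1$. Thus $\sum_{t\ge1}\lambda_t^{-2}\le1+\ln T$ and $\lambda_0^2\le T+1+(1+\ln T)/4\le(\sqrt T+1)^2$. Summing over $t$ and using convexity of the losses completes the proof. ■

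Suppose every concept has $m$ ones. Concavity and (13) give $\Gamma\le nU(m/n)\le m\sqrt{2\ln(n/m)}$. The worst-case rate of [KWK10, ABL14] is therefore a special case.

For the class of all $m$-element subsets, $\Gamma=nU(m/n)$, and this leading constant is asymptotically exact. Let $\gamma_{n,m}$ be the expected sum of the $m$ largest of $n$ independent standard normal variables. Independent random signs as losses, the central limit theorem and Theorem 7 give

$$\gamma_{n,m}\le\liminf_{T\to\infty}\frac{V_T(K)}{\sqrt T}\le\limsup_{T\to\infty}\frac{V_T(K)}{\sqrt T}\le nU(m/n).$$

The ratio of the outer terms tends to one as $n\to\infty$, uniformly in $1\le m<n$. By symmetry and compactness, it suffices to check sequences with $m/n\to s\in[0,1/2]$. If $s>0$, the law of large numbers gives $\gamma_{n,m}/n\to U(s)$. If $s=0$, take the maximum in each of $m$ disjoint groups of $\lfloor n/m\rfloor$ variables. This gives $\gamma_{n,m}\ge(1-o(1))m\sqrt{2\ln(n/m)}$, which matches (13).

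## 6 Conclusion

We have determined, for every pair of dual $p$-norms, how closely componentwise links can approach the best on-line algorithm. For $q\ge2$, the link (4) is within $O(\sqrt{\log\min\{q,\log n\}})$ of optimal on every comparison class, and no componentwise link improves this order in general. For $q<2$ the gap is polynomial. On binary concept classes, a single link and learning rate suffice.

We have not optimized the absolute constants in the comparisons with $V_T(K)$. Two questions remain open. The first is whether suitable scales can be found efficiently when a general class is given only by a separation oracle. The second is whether an efficient update that is not componentwise can remove the factor $\sqrt{\log\log n}$.

## References

[ABL14] J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1), 2014.

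[CO18] A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *Proc. Conference on Learning Theory*, 2018.

[FMJ+25] Z. Fan, A. Maiti, K. Jamieson, L. J. Ratliff, and G. Farina. On the universal near optimality of Hedge in combinatorial settings. In *Advances in Neural Information Processing Systems*, 2025.

[Gen03] C. Gentile. The robustness of the $p$-norm algorithms. *Machine Learning*, 53, 2003.

[GLS01] A. J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. *Machine Learning*, 43, 2001.

[GMS26] S. Gupta, J. Moondra, and M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177, 2026.

[GSJ25] K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. In *Proc. Conference on Learning Theory*, 2025.

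[KP62] M. I. Kadec and A. Pełczyński. Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. *Studia Mathematica*, 21, 1962.

[KST12] S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *Journal of Machine Learning Research*, 13, 2012.

[KW97] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1), 1997.

[KWK10] W. M. Koolen, M. K. Warmuth, and J. Kivinen. Hedging structured concepts. In *Proc. Conference on Learning Theory*, 2010.

[LD19] D. Levy and J. C. Duchi. Necessary and sufficient geometries for gradient methods. In *Advances in Neural Information Processing Systems*, 2019.

[MO14] H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. In *Proc. Conference on Learning Theory*, 2014.

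[MZ77] J.-F. Mertens and S. Zamir. The maximal variation of a bounded martingale. *Israel Journal of Mathematics*, 27, 1977.

[NBC+21] J. Negrea, B. Bilodeau, N. Campolongo, F. Orabona, and D. M. Roy. Minimax optimal quantile and semi-adversarial regret via root-logarithmic regularizers. In *Advances in Neural Information Processing Systems*, 2021.

[NST09] K. Natarajan, M. Song, and C.-P. Teo. Persistency model and its applications in choice modeling. *Management Science*, 55(3), 2009.

[NY83] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[SST11] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *Advances in Neural Information Processing Systems*, 2011.

[WJ97] M. K. Warmuth and A. K. Jagota. Continuous and discrete-time nonlinear gradient descent: Relative loss bounds and convergence. Manuscript, University of California at Santa Cruz, September 1997.
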